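# Dueling Bandits with Rational Users: No Gain up to Six Arms, Unbounded Gain from Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed dueling bandits in which each duel is judged by a random user who has a ranking of the arms. Komiyama et al. (2015) found the optimal regret constant under the Condorcet assumption. They showed that it does not decrease when the *majority* preference is known to be a total order. We ask whether it decreases when each *user's* preference is known to be a total order. With at most six arms it never does. With seven or more it can decrease by an arbitrarily large factor. If all preference probabilities lie in $[\eta,1-\eta]$, the largest factor is $\Theta(K/\eta)$ for $K\ge8$ and $\eta\le 1/50$. On some totally ordered instances, every algorithm consistent for the Condorcet or total order model has regret $\Omega((K/\eta)\log T)$, whereas an optimal algorithm for rational users has regret at most $(23+o(1))\log T$. The saving comes from ruling out an arm without comparing it with any arm that beats it.

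## 1 Introduction

In a dueling bandit problem (Yue et al., 2012), a forecaster repeatedly shows two arms to a user and learns which one the user prefers. The goal is to settle on the Condorcet winner, the arm that a majority prefers to each other arm. Komiyama et al. (2015) determined the price of doing so. Every other arm must be compared with an arm that beats it, and the optimal regret is the sum of the cheapest such eliminations. They also proved that the price stays the same if the forecaster knows that the majority preference is transitive.

Transitivity is a doubtful assumption about majorities, but a standard one about individuals. The Sushi experiment of that paper, for example, is built from the preferences of individual users. We call the users *rational* if each of them ranks the arms, and we assume nothing about the distribution of the rankings. Rationality allows cycles in the majority preference, but it restricts their strength: three arms cannot beat one another cyclically with probability $0.9$. Can a forecaster use such restrictions to lower its regret?

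**Related work:** The lower bound of Komiyama et al. (2015) is attained by their RMED2FH algorithm. It also applies to later algorithms for the Condorcet model, such as those of Saha and Gaillard (2022) and Wang and Ding (2026). Algorithms for identifying the winner likewise look for a strong opponent of each arm (Karnin, 2016; Saad et al., 2026). Distributions over rankings have been used in dueling bandits mainly through parametric families, such as the Mallows and Plackett–Luce models; see Bengs et al. (2021).

The preference matrices of rational users are those of the random utility model (Block and Marschak, 1960). They form the linear ordering polytope. We use a Möbius ladder inequality of Grötschel et al. (1985) and the known description of the polytope for at most six alternatives (Dridi, 1980; Reinelt, 1993).

For a general structured bandit, the optimal constant is the value of a semi-infinite program (Graves and Lai, 1997; Combes et al., 2017). Our Theorems 1 and 2 are an instance of that theory and use its standard tools. We prove them so that no regularity condition is needed. The general theory does not say whether a given structure lowers the constant, or by how much. To our knowledge this question has not been studied for rational users.

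**Contribution:** We answer the question in three respects.

- **The exact threshold:** Rationality is worthless on every instance with $K\le6$. For every $K\ge7$ it can reduce the optimal regret by an unbounded factor.
- **The size of the gain:** With probabilities in $[\eta,1-\eta]$, the largest gain is of order $K/\eta$. The upper and lower bounds match in both parameters. On the extremal instances, the regret constant is bounded independently of $K$ and $\eta$.
- **The source of the gain:** Rationality can at most halve the number of comparisons that are needed, and it gives nothing if the winner is every arm's strongest opponent. A large gain comes from moving the comparisons to cheaper pairs.

## 2 Problem Setup

A preference matrix $M=\{\mu_{ij}\}\in[0,1]^{K\times K}$ satisfies $\mu_{ij}+\mu_{ji}=1$. In each round the forecaster draws a pair $(i,j)$, possibly with $i=j$, and observes an independent $\mathrm{Bernoulli}(\mu_{ij})$ outcome. Arm $i$ *beats* arm $j$ if $\mu_{ij}>1/2$. Let $\mathcal M_{\mathrm C}$ be the set of matrices in which some arm beats all others. Let $\mathcal M_{\mathrm o}\subset\mathcal M_{\mathrm C}$ be the set in which beating is a total order.

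We label the winner as arm 1 and put $\Delta_i=\mu_{1i}-1/2$. Drawing $(i,j)$ costs $r_{ij}=(\Delta_i+\Delta_j)/2$, and the regret $R(T)$ is the total cost of $T$ rounds. An algorithm is *strongly consistent* for a model if $\mathbb E[R(T)]=o(T^a)$ for all $a>0$ on every matrix of the model.

Let $d(x,y)$ be the Bernoulli KL divergence, and define

$$
C_i=\min_{j:\,\mu_{ij}<1/2}\frac{r_{ij}}{d(\mu_{ij},1/2)},\qquad C(M)=\sum_{i\ne1}C_i .
$$

Theorem 2 of Komiyama et al. (2015) states that $\liminf_T \mathbb E[R(T)]/\log T\ge C(M)$ for every $M\in\mathcal M_{\mathrm C}$ and every algorithm strongly consistent for $\mathcal M_{\mathrm C}$. It states the same with $\mathcal M_{\mathrm o}$ in place of $\mathcal M_{\mathrm C}$.

Let $\mathcal L$ be the set of matrices of the form $\mu_{ij}=\mathbb P(i\text{ is ranked above }j)$, $i\neq j$, for a random ranking of the arms. The model of rational users is $\mathcal M_{\mathrm R}=\mathcal L\cap\mathcal M_{\mathrm C}$.

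### 2.1 Regret lower bound with rational users

An *allocation* $n=(n_e)$ assigns a nonnegative number to each unordered pair $e=\{i,j\}$ of distinct arms. Its cost is $r\cdot n=\sum_e r_en_e$, and every $r_e$ is positive. Write $d_e(M,M')=d(\mu_{ij},\mu'_{ij})$. With the convention $0\cdot\infty=0$, define

$$
\mathcal A_i=\{M'\in\mathcal L:\mu'_{ij}\ge1/2\text{ for all }j\},\qquad
\Phi_i(n,M)=\inf_{M'\in\mathcal A_i}\sum_e n_e\,d_e(M,M').
$$

Thus $\Phi_i$ measures the evidence against arm $i$ being the winner. We call $n$ *feasible* if $\Phi_i(n,M)\ge1$ for all $i\ne1$, and set

$$
C_{\mathrm R}(M)=\inf\{r\cdot n: n\text{ is feasible}\}.
$$

**Theorem 1** (Regret lower bound). *For every $M\in\mathcal M_{\mathrm R}$ and every algorithm strongly consistent for $\mathcal M_{\mathrm R}$,*

$$
\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge C_{\mathrm R}(M).
$$

The proof is in Appendix A. If $j$ beats $i$, then $n_{ij}=1/d(\mu_{ij},1/2)$ already gives $\Phi_i\ge1$. Arm $i$ can therefore be eliminated *directly* at cost $C_i$, and $C_{\mathrm R}(M)\le C(M)$.

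## 3 RU-RMED Algorithm

We first give a version of RMED for rational users that attains $C_{\mathrm R}$. We then state the main results, which compare $C_{\mathrm R}$ with $C$.

### 3.1 Empirical divergence over the polytope

Let $N(t)$ be the vector of counts and $\hat M(t)$ the empirical matrix before round $t$, with $1/2$ for pairs not yet drawn. The empirical divergence of arm $i$ is $J_i(t)=\Phi_i(N(t),\hat M(t))$. If $\mathcal L$ were replaced by the set of all preference matrices, this would be the empirical divergence of RMED. Arm $i$ is *rejected* at round $t$ if

$$
J_i(t)-\sum_e\log(N_e(t)+1)\ \ge\ \beta(t):=\log t+2\log\log(t+2).
$$

For a matrix $\tilde M$ with Condorcet winner $w$ and a probability vector $\pi$ on the pairs, the evidence per unit of regret is

$$
\Psi(\pi,\tilde M)=\frac{\min_{i\ne w}\Phi_i(\pi,\tilde M)}{r(\tilde M)\cdot\pi}.
$$

By homogeneity, $\max_\pi\Psi(\pi,M)=1/C_{\mathrm R}(M)$.

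> **Algorithm 1 (RU-RMED).** Set $s=0$ and $Q_e=0$ for all $e$. Repeat the following.
>
> If there is an arm $w$ such that all other arms are rejected, draw $(w,w)$. Otherwise run one *block*:
>
> 1. Set $s\leftarrow s+1$.
> 2. If $\hat M(t)$ has a Condorcet winner, let $\pi_s$ maximize $\Psi(\cdot,\hat M(t))$. If not, let $\pi_s$ be uniform.
> 3. Set $Q\leftarrow Q+\pi_s$, and draw once every pair $e$ with $N_e<\max\{Q_e,\sqrt s\}$.

**Theorem 2** (Optimality). *For every $M\in\mathcal M_{\mathrm R}$, RU-RMED satisfies $\mathbb E[R(T)]\le(C_{\mathrm R}(M)+o(1))\log T$.*

This proof is also in Appendix A.

### 3.2 Gap between the two constant factors

By Theorems 1 and 2, the ratio $C(M)/C_{\mathrm R}(M)$ is exactly the factor saved by knowing that the users are rational.

**Theorem 3** (The threshold).

*(i) If $K\le6$, then $C_{\mathrm R}(M)=C(M)$ for every $M\in\mathcal M_{\mathrm R}$.*

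*(ii) For every $K\ge7$, the ratio $C(M)/C_{\mathrm R}(M)$ is unbounded on $\mathcal M_{\mathrm R}\cap\mathcal M_{\mathrm o}$.*

**Theorem 4** (The size of the gain).

*(i) If $M\in\mathcal M_{\mathrm R}$ has all entries in $[\eta,1-\eta]$ with $\eta>0$, then*

$$C(M)\le\frac{4(K-1)}{\eta}\,C_{\mathrm R}(M).$$

*(ii) For every $K\ge8$ and $0<\eta\le1/50$, some $M\in\mathcal M_{\mathrm R}\cap\mathcal M_{\mathrm o}$ with all entries in $[\eta,1-\eta]$ satisfies*

$$C(M)>\frac{K-7}{800\,\eta}\qquad\text{and}\qquad C_{\mathrm R}(M)<23 .$$

We have not optimized the numerical constants. On the instances of part (ii), the majority and the individuals are both transitive. Knowing the first fact saves nothing, while knowing the second saves a factor of order $K/\eta$.

**Proposition 5** (Number of comparisons). *Let $M\in\mathcal M_{\mathrm R}$ and $\bar\mu_i=\max_j\mu_{ji}$. Every feasible allocation satisfies*

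$$\sum_{j\ne i}n_{ij}\ge \frac1{d(\bar\mu_i,1/2)}\qquad\text{for all }i\ne1 .$$

*If $\bar\mu_i=\mu_{1i}$ for all $i\ne1$, then $C_{\mathrm R}(M)=C(M)$.*

Direct elimination can be done with $\sum_e n_e=\sum_{i\ne1}1/d(\bar\mu_i,1/2)$. Each pair contains two arms, so rationality saves at most half of these comparisons. The last statement covers all strongly stochastically transitive matrices in $\mathcal M_{\mathrm R}$, for any $K$.

Section 4 proves part (ii) of both theorems. Section 5 proves the remaining statements.

## 4 Separating Instances

For distinct arms $g,h,p,q,u,v$, every $M\in\mathcal L$ satisfies the *ladder inequality* (Grötschel et al., 1985):

$$
\mu_{gh}+\mu_{hp}+\mu_{hq}+\mu_{pg}+\mu_{qg}+\mu_{uh}+\mu_{vh}+\mu_{pu}+\mu_{uq}+\mu_{qv}+\mu_{vp}\ \ge\ 3. \tag{1}
$$

To see this, regard each term $\mu_{ab}$ as an arc $ab$. The eleven arcs contain the five directed cycles

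$$
(ghp),\quad(ghq),\quad(uhp),\quad(vhq),\quad(puqv).
$$

A ranking agrees with at least one arc of each cycle, and no arc lies on more than two of them. Hence it agrees with at least three arcs.

Let $\mathcal S_h$ be the ten arcs other than $gh$. If their terms sum to less than $5/2$, then $g$ beats $h$. The forecaster can learn this without drawing $(g,h)$.

**Lemma 6** (Indirect elimination). *Suppose that numbers $a_e>0$ satisfy $\sum_{e\in\mathcal S_h}(\mu_e+a_e)\le5/2$. Then $\Phi_h(n,M)\ge1$ whenever*

$$
n_e\ge \frac{2\,(\min\{\mu_e,1-\mu_e\}+a_e)}{a_e^2}\qquad\text{for all }e\in\mathcal S_h .
$$

**Proof.** If $M'\in\mathcal A_h$, then $\mu'_{gh}\le1/2$. By (1), $\mu'_e\ge\mu_e+a_e$ for some $e\in\mathcal S_h$. Fact 11(b) gives $n_ed_e(M,M')\ge1$. ∎

### 4.1 Seven arms

Let $\gamma>0$ be small. Let $M_0$ be the matrix of the following population, with rankings written from best to worst.

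| Ranking | Probability |
|---|---|
| $1,g,p,h,v,q,u$ | $1/2-\gamma$ |
| $1,g,q,h,u,p,v$ | $\gamma$ |
| $g,q,h,u,p,v,1$ | $\gamma^2$ |
| $p,h,v,1,g,q,u$ | $\gamma$ |
| $h,g,p,v,q,u,1$ | $1/2-\gamma-\gamma^2$ |

The entries of $M_0$ are as follows.

- $\mu_{1j}=1/2+\gamma$ for $j\in\{g,q,u\}$, and $\mu_{1j}=1/2$ for $j\in\{h,p,v\}$.
- $\mu_{gh}=1/2+\gamma^2$ and $\mu_{hp}=1/2$.
- Every other pair follows the ranking $\sigma=(1,g,h,p,v,q,u)$ with probability $1-O(\gamma)$.

Let $M_\sigma$ be the matrix of the single ranking $\sigma$, and put $M=(1-\gamma^4)M_0+\gamma^4M_\sigma$. Then $M\in\mathcal L$, and its majority order is $\sigma$.

Only arms $1$ and $g$ beat $h$. Eliminating $h$ directly costs $\Theta(\gamma^{-4})$ with arm 1 and $\Theta(\gamma/\gamma^4)$ with arm $g$. Therefore $C(M)=\Omega(\gamma^{-3})$.

Each ranking in the table agrees with exactly three arcs of (1), so the terms of $\mathcal S_h$ sum to $5/2-\gamma^2$ in $M_0$. In $M$ they sum to at most $5/2-\gamma^2/2$, and Lemma 6 applies with $a_e=\gamma^2/20$. The costs are as follows.

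- The pair $\{h,p\}$ needs $n_e=O(\gamma^{-4})$ and has $r_e=\gamma^4/2$.
- The other nine pairs have $\min\{\mu_e,1-\mu_e\}=O(\gamma)$. Each needs $n_e=O(\gamma^{-3})$ and has $r_e=O(\gamma)$.
- Arm 1 eliminates $g$ directly at cost $O(1/\gamma)$, and $g$ eliminates $p,q,u,v$ directly at cost $O(\gamma)$.

Hence $C_{\mathrm R}(M)=O(\gamma^{-2})$. Letting $\gamma\to0$ proves Theorem 3(ii) for $K=7$. For $K\ge8$ it follows from Theorem 4(ii) by letting $\eta\to0$. ∎

### 4.2 Many arms

To gain a factor $K$, we replace $h$ by many arms and arrange that they share all the expensive comparisons.

**Proof of Theorem 4(ii):** The arms are $1,z,g,p,q,u,v$ and a set $H$ of $K-7$ further arms. Draw a row of the table below and order the block $H$ uniformly at random. Then, with probability $1/2$, exchange $p$ with $q$ and $u$ with $v$. This exchange preserves (1). Let $M_0$ be the resulting matrix.

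| Ranking | Probability |
|---|---|
| $1,z,g,p,H,v,q,u$ | $1/2$ |
| $H,z,g,p,v,q,u,1$ | $1/4$ |
| $H,g,p,v,q,u,1,z$ | $1/4-11\eta$ |
| $g,p,H,v,q,u,1,z$ | $10\eta$ |
| $H,p,v,q,u,1,g,z$ | $\eta$ |

For $h\in H$ and $j\in\{p,q,u,v\}$, the entries of $M_0$ are

$$
\mu_{1z}=\mu_{zg}=\mu_{zj}=\tfrac34,\quad \mu_{1g}=\tfrac12+\eta,\quad \mu_{gh}=\tfrac12+10\eta,\quad \mu_{gj}=1-\eta,
$$

$$
\mu_{hp}=\mu_{hq}=\tfrac34-5\eta,\qquad \mu_{hu}=\mu_{hv}=\mu_{pv}=\mu_{qu}=1 .
$$

All remaining pairs are tied. Let $\sigma=(1,z,g,H,p,q,u,v)$, with a fixed order inside $H$, and let $M_{\mathrm{unif}}$ be the matrix of a uniformly random ranking. Put

$$
M=(\theta-\delta)M_0+\delta M_\sigma+2\eta M_{\mathrm{unif}},\qquad\theta=1-2\eta .
$$

Then $M\in\mathcal L$, its entries lie in $[\eta,1-\eta]$, and its majority order is $\sigma$. We let $\delta\downarrow0$ with $K$ and $\eta$ fixed. We have $\Delta_z\to\theta/4$ and $\Delta_g\to\theta\eta$, while every other non-winner has $\Delta_j=\delta/2$.

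*Direct elimination.* Let $h\in H$. Every arm other than $g$ that beats $h$ has margin $\delta/2$, and a duel with it costs at least $\delta/4$. The cost of such an elimination tends to infinity. By Fact 11(a),

$$
\lim_{\delta\to0}C_h=\frac{\theta\eta}{2\,d(1/2+10\theta\eta,\,1/2)}\ge\frac1{800\,\theta\eta}>\frac1{800\,\eta}.
$$

*Indirect elimination.* The first four rows agree with exactly three arcs of (1), and the last row agrees with five. In $M_0$ the terms of $\mathcal S_h$ therefore sum to $3+2\eta-(1/2+10\eta)=5/2-8\eta$. In $M$ their sum tends to

$$
\theta\left(\tfrac52-8\eta\right)+10\eta=\tfrac52-3\eta+16\eta^2<\tfrac52-2\eta .
$$

Apply Lemma 6 with $a_e=\eta/2$ on the arcs $pg$ and $qg$, and with $a_e=\eta/8$ on the other eight.

- Since $\mu_{pg},\mu_{qg}\le2\eta$, it suffices to take $n_{pg}=n_{qg}=20/\eta$. These two pairs serve all $h\in H$ at once. Their total cost tends to $20\theta$.
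- The other pairs need amounts bounded independently of $\delta$ and have $r_e=\delta/2$. Their total cost tends to zero.
- An arm of $H$ eliminates $p,q,u,v$ directly, at a cost that tends to zero.
- By Pinsker's inequality, arm 1 eliminates $z$ at limiting cost at most $1/\theta$, and $z$ eliminates $g$ at limiting cost at most $(1+4\eta)/\theta$.

The limiting total is at most $20+(2+4\eta)/\theta<22.2$. A sufficiently small $\delta$ gives both claims. ∎

In this allocation, each arm of $H$ meets only $p,q,u,v$, and it beats all four. The gain is also not confined to the boundary of the model. Every ranking has positive probability, so $M$ is an interior point of $\mathcal L$. By continuity (Appendix A), the two bounds hold in a neighborhood of $M$.

## 5 Analysis of the Gap

This section bounds $C_{\mathrm R}$ from below, using two lemmas that construct matrices in $\mathcal A_i$. We use the following form of weak duality. If $M^i\in\mathcal A_i$ and $y_i\ge0$ for $i\neq1$, then

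$$
\sum_i y_i\,d_e(M,M^i)\le r_e\ \text{ for all }e\quad\Longrightarrow\quad C_{\mathrm R}(M)\ge\sum_iy_i. \tag{2}
$$

Indeed, a feasible $n$ has $r\cdot n\ge\sum_iy_i\sum_en_ed_e(M,M^i)\ge\sum_iy_i$.

**Lemma 7** (Random demotion). *Let $M\in\mathcal L$ and $\lambda_1,\dots,\lambda_K\in[0,1]$. Define $M'$ by $\mu'_{jk}=(1-\lambda_j+\lambda_k)\mu_{jk}$ whenever $\lambda_j\ge\lambda_k$. Then $M'\in\mathcal L$.*

**Proof.** Draw a ranking with matrix $M$ and an independent uniform $U\in[0,1]$. Move all arms with $\lambda_j>U$ to the bottom, keeping the order within each of the two groups. If $\lambda_j\ge\lambda_k$, then with probability $\lambda_j-\lambda_k$ arm $j$ is moved and arm $k$ is not. Otherwise their relative order is unchanged. ∎

Let $F_i(M)$ be the matrix obtained by replacing $\mu_{ij}$ with $\max\{\mu_{ij},1/2\}$ for all $j$, and $\mu_{ji}$ accordingly. It is the limit of the alternatives used by Komiyama et al. (2015). It need not belong to $\mathcal L$. The next lemma says that with at most six arms there is always an adequate substitute.

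**Lemma 8** (Alternatives for six arms). *Let $K\le6$, $M\in\mathcal M_{\mathrm R}$ and $i\ne1$. There is a matrix $M^i\in\mathcal A_i$ that differs from $M$ only on pairs containing $i$ and is of one of two types.*

*(a) $M^i=F_i(M)$.*

*(b) For all $j\ne i$ we have $d(\mu_{ij},\mu^i_{ij})\le d(\mu_{1i},1/2)$. Moreover, $\mu^i_{ij}=\mu_{ij}$ whenever $\mu_{ij}>\mu_{1j}$.*

We prove this lemma in Appendix B.

**Proof of Proposition 5:** Apply Lemma 7 with $\lambda_i=0$ and $\lambda_j=1-1/(2\bar\mu_i)$ for $j\ne i$. Only pairs containing $i$ change, and $\mu'_{ji}=\mu_{ji}/(2\bar\mu_i)\le1/2$. Hence $M'\in\mathcal A_i$. By Fact 11(c), $d(\mu_{ji},\mu'_{ji})\le d(\bar\mu_i,1/2)$, which gives the first claim. Consequently, every feasible $n$ satisfies

$$
r\cdot n=\frac12\sum_{i\ne1}\Delta_i\sum_{j\ne i}n_{ij}\ge\sum_{i\ne1}\frac{\Delta_i}{2\,d(\bar\mu_i,1/2)} .
$$

If $\bar\mu_i=\mu_{1i}$ for all $i\neq 1$, the right side is at least $C(M)$. ∎

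**Proof of Theorem 4(i):** Fix $i\ne1$. Apply Lemma 7 with $\lambda_i=0$ and

$$
\lambda_j=\min\left\{\tfrac12,\ \sqrt{(\Delta_i+\Delta_j)/C_i}\right\}\qquad(j\ne i).
$$

We first check that $M'\in\mathcal A_i$. Suppose that $\mu_{ji}=1/2+\epsilon$ with $\epsilon>0$. Pinsker's inequality gives $C_i\le r_{ij}/(2\epsilon^2)$, so $\lambda_j\ge\min\{1/2,2\epsilon\}$. In either case $\mu'_{ji}=(1-\lambda_j)\mu_{ji}\le1/2$.

Now take any pair with $x=\lambda_j-\lambda_k\ge0$. Whether or not it contains $i$, we have

$$x^2\le\lambda_j^2-\lambda_k^2\le(\Delta_j+\Delta_k)/C_i .$$

Since $x\le1/2$ and $1-\mu'_{jk}\ge\eta$, Fact 11(a) gives

$$
d(\mu_{jk},\mu'_{jk})\le\frac{\mu_{jk}\,x^2}{(1-x)(1-\mu'_{jk})}\le\frac{2x^2}{\eta}\le\frac{4\,r_{jk}}{\eta\,C_i}.
$$

By (2) with a single positive weight, $C_{\mathrm R}(M)\ge\eta C_i/4$. Summing over $i\ne1$ completes the proof. ∎

**Proof of Theorem 3(i):** Use (2) with $y_i=C_i$ and the matrices of Lemma 8. Put $\omega_{ij}=C_i\,d(\mu_{ij},\mu^i_{ij})$ for $i\ne1$, and $\omega_{1j}=0$. We must show that $\omega_{ij}+\omega_{ji}\le r_{ij}$ for every pair. Name its arms so that $\mu_{ij}\ge1/2$. Then $j\ne1$.

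For every $k\ne1$, the definition of $C_k$ gives $C_k\,d(\mu_{1k},1/2)\le\Delta_k/2$. Thus $\omega_{ji}\le\Delta_j/2$ if $M^j$ has type (b). If it has type (a), then $\omega_{ji}=C_j\,d(\mu_{ij},1/2)\le r_{ij}$. This settles the case $\omega_{ij}=0$.

If $\omega_{ij}>0$, then $M^i$ has type (b). Hence $\omega_{ij}\le\Delta_i/2$ and $1/2\le\mu_{ij}\le\mu_{1j}$. For either type of $M^j$ we then have $\omega_{ji}\le C_j\,d(\mu_{1j},1/2)\le\Delta_j/2$. The two bounds add up to $r_{ij}$. ∎

## 6 Discussion

Transitivity of the majority never lowers the optimal regret constant. Transitivity of the individuals does not lower it with up to six arms, but with more arms it can lower it by an unbounded factor, of order $K/\eta$ at most. We leave three questions open.

First, RU-RMED optimizes over the linear ordering polytope, and we make no claim that it is efficient. The instances of Section 4 use only (1), which has $O(K^6)$ labelings. It would be useful to know how much of the gain such relaxations retain in general.

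Second, our instances are constructed, and their winners are narrow. We have not measured the gain on real preference data. By Proposition 5, it can be large only when some arms lose more heavily to other arms than to the winner.

Third, we do not know whether the factor two in the number of comparisons can be approached.

## Appendix A. Proofs on the Optimal Constant

We use the change of measure in the form of Garivier et al. (2019), the method of mixtures (Robbins, 1970), and cumulative tracking (Garivier and Kaufmann, 2016).

**Lemma 9.** *The infimum defining $\Phi_i$ may be restricted to matrices with Condorcet winner $i$ and entries in $(0,1)$. The function $\Phi_i$ is jointly continuous. In $n$ it is nondecreasing, positively homogeneous and superadditive.*

**Proof.** Let $M^\circ$ be the matrix of a uniform ranking in which $i$ is then moved to the top with probability $1/2$. For $M'\in\mathcal A_i$ and $0<\xi<1$, the matrix $(1-\xi)M'+\xi M^\circ$ is of the restricted kind. By convexity, its objective value exceeds that of $M'$ by at most $\xi\log4\cdot\sum_en_e$. This proves the first claim.

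It follows that $\Phi_i$ is an infimum of continuous functions, so it is upper semicontinuous. It is also the minimum of a jointly lower semicontinuous function over the compact set $\mathcal A_i$, so it is lower semicontinuous. The remaining properties hold for any infimum of linear functions with nonnegative coefficients. ∎

In particular, $\Psi$ is continuous for matrices near $M$, and so is $C_{\mathrm R}=1/\max_\pi\Psi$.

### A.1 Proof of Theorem 1

Suppose that the limit inferior is finite. Since all $r_e$ are positive, it is attained along a subsequence on which the expected counts divided by $\log T$ converge to an allocation $n$. The limit inferior is at least $r\cdot n$.

Let $M'\in\mathcal M_{\mathrm R}$ have winner $i\ne1$ and entries in $(0,1)$. Let $\mathcal D$ be the event that $(1,1)$ is drawn in at least $T/2$ rounds. Consistency gives $\mathbb P(\mathcal D)\to1$ and $\mathbb P'(\mathcal D)\le T^{-1+o(1)}$. By the chain rule and data processing,

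$$
\sum_e\mathbb E[N_e(T+1)]\,d_e(M,M')\ge \mathbb P(\mathcal D)\log\frac1{\mathbb P'(\mathcal D)}-\log2\ge(1-o(1))\log T .
$$

Thus $\sum_en_ed_e(M,M')\ge1$, and $n$ is feasible by Lemma 9. ∎

### A.2 Proof of Theorem 2

**First step (rounds outside blocks):** Such a round has positive regret only if arm 1 is rejected. Orient each pair, and let $S_e$ be the number of wins of its first arm. The process

$$
Y(t)=\prod_e\int_0^1\frac{x^{S_e}(1-x)^{N_e-S_e}}{\mu_e^{S_e}(1-\mu_e)^{N_e-S_e}}\,\mathrm dx
$$

is a nonnegative supermartingale with initial value 1. We have

$$
\int_0^1x^S(1-x)^{N-S}\,\mathrm dx=\frac1{(N+1)\binom NS}\ge\frac{(S/N)^S(1-S/N)^{N-S}}{N+1}.
$$

Since $M\in\mathcal A_1$, it follows that $\log Y(t)\ge J_1(t)-\sum_e\log(N_e(t)+1)$. By Markov's inequality, arm 1 is rejected at round $t$ with probability at most $\mathrm e^{-\beta(t)}$. This is summable, so these rounds contribute $O(1)$ to the expected regret.

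**Second step (evidence after $s$ blocks):** Put $\kappa=1/C_{\mathrm R}(M)$ and fix $0<\epsilon<\kappa/4$. By Lemma 9 and compactness, there is a $\zeta>0$ with the following property. Every $\tilde M$ within $\zeta$ of $M$ entrywise has winner 1 and satisfies

$$
|\Psi(\pi,\tilde M)-\Psi(\pi,M)|\le\epsilon,\qquad|\Phi_i(\pi,\tilde M)-\Phi_i(\pi,M)|\le\epsilon\,r\cdot\pi
$$

for all $i$ and all probability vectors $\pi$.

Generate the outcomes of each pair in advance. Let $\nu\ge1$ be the least integer such that, for every pair and all $k\ge\nu$, the mean of the first $k$ outcomes is within $\zeta$ of its expectation. Hoeffding's inequality gives $\mathbb E[\nu^2]<\infty$.

The quantity $\max\{Q_e,\sqrt s\}$ grows by at most one per block. Hence $N_e=\lceil\max\{Q_e,\sqrt s\}\rceil$ after block $s$. For $s\ge\nu^2$ the empirical matrix is therefore within $\zeta$ of $M$. It follows that $\Psi(\pi_{s'},M)\ge\kappa-2\epsilon$ for all $s'>\nu^2$.

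Let $\rho_s$ be the regret of the first $s$ blocks. For $s\ge\nu^2$,

$$
\sum_{\nu^2<s'\le s}r\cdot\pi_{s'}\ge\rho_s-\nu^2-K^2(\sqrt s+1).
$$

By Lemma 9, after block $s$ every $i\ne1$ satisfies

$$
J_i-\sum_e\log(N_e+1)\ge(\kappa-3\epsilon)\rho_s-\kappa\nu^2-\kappa K^2(\sqrt s+1)-K^2\log(s+1).
$$

Since $\rho_s\ge s\min_er_e$, there is a constant $B=B(M,\epsilon)\ge1$ such that the right side is at least $(\kappa-4\epsilon)\rho_s$ for all $s\ge B\nu^2$.

**Last step:** Block $s+1$ can start by round $T$ only if $s<B\nu^2$ or $(\kappa-4\epsilon)\rho_s<\beta(T)$. Each block costs at most $K^2$. The expected regret of all blocks is therefore at most

$$
\frac{\beta(T)}{\kappa-4\epsilon}+K^2\left(B\,\mathbb E[\nu^2]+1\right).
$$

Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

## Appendix B. Proof of Lemma 8

Write $F=F_i(M)=\{f_{jk}\}$. The triangle inequalities of Fact 12 that involve $i$ read $\mu_{ij}+\mu_{jk}\ge\mu_{ik}$. They remain true when $\mu_{ij}$ and $\mu_{ik}$ are replaced by their maxima with $1/2$. So $F$ satisfies all triangle inequalities. For $K\le5$ this gives $F\in\mathcal A_i$, which is type (a). From now on let $K=6$.

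### B.1 The inequalities that can fail

**Lemma 10.** *Let $K=6$, $M\in\mathcal M_{\mathrm R}$ and $i\ne1$. Then $F_i(M)$ violates at most one inequality of Fact 12. If it violates one, that inequality is (1) with $h=i$ and $g=1$.*

**Proof.** Suppose that $F$ violates a fence, a ladder or a reversed ladder. Give each arc $jk$ of that inequality the weight $f_{jk}$, and call the arc *heavy* if $f_{jk}\ge1/2$. We use three observations.

- Every directed cycle of length three or four has weight at least 1, by the triangle inequalities.
- All arcs leaving $i$ or leaving 1 are heavy.
- Some arc entering $i$ is heavy. Indeed, $M$ satisfies the inequality, so some term was lowered to $1/2$.

In a fence, the arcs at $i$ thus have total weight at least 1, and some 4-cycle avoids $i$. The total is at least 2, so no fence is violated.

In a ladder of either orientation, the total is at least 3 if there are two heavy arcs and two arc-disjoint cycles that use neither of them. The table lists such cycles. The remaining cases follow from the symmetry $p\leftrightarrow q$, $u\leftrightarrow v$. In the last three rows, one of the two arcs enters $i$ and the other leaves it, in both orientations.

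| Role of $i$ | Arcs at $i$ | Two arc-disjoint cycles avoiding them |
|---|---|---|
| $g$ | all | $(uhp),\ (vhq)$ |
| $u$ | all | $(ghp),\ (vhq)$ |
| $p$ | $hp,\ pg$ | $(ghq),\ (puqv)$ |
| $p$ | $vp,\ pu$ | $(ghp),\ (vhq)$ |
| $h$ | $uh,\ hp$ | $(ghq),\ (puqv)$ |

The table covers every possible heavy arc entering $i$, except the arc $gh$ when $i=h$. In the reversed ladder that arc leaves $h$. Hence the violated inequality is (1) with $h=i$, the arc $gh$ is heavy, and the arcs $uh$ and $vh$ are not. In particular, arm 1 is neither $u$ nor $v$.

If arm 1 were $p$, the four arcs $gh,hp,pg,pu$ would be heavy. Together with the cycle $(vhq)$ they would give weight at least 3. The same argument excludes $q$. Therefore $g=1$.

It remains to prove uniqueness. Let $Z=\mu_{pu}+\mu_{uq}+\mu_{qv}+\mu_{vp}\ge1$. Since $f_{1i}=1/2$, the violation reads

$$
f_{ip}+f_{iq}+\mu_{p1}+\mu_{q1}+f_{ui}+f_{vi}+Z<5/2. \tag{3}
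$$

Because $f_{ip},f_{iq}\ge1/2$, this implies $\max\{f_{ip},f_{iq}\}<\min\{f_{iu},f_{iv}\}$. Thus $F$ determines the sets $\{p,q\}$ and $\{u,v\}$. Two inequalities have these sets, and their 4-cycles are opposite, with weights $Z$ and $4-Z$. A violation requires this weight to be below $3/2$, so only one of the two is violated. ∎

### B.2 Repairing the violated inequality

If $F\in\mathcal L$, we have type (a). Otherwise (3) holds. It gives $f_{ui}+f_{vi}<1/2$, so these two entries are the same in $F$ and $M$. It also gives $f_{ip}+\mu_{p1}<1$, and likewise for $q$. Hence

$$
b:=\mu_{ui}+\mu_{vi}<\tfrac12,\qquad\mu_{ip}<\mu_{1p},\qquad\mu_{iq}<\mu_{1q}. \tag{4}
$$

**First step (a path in $\mathcal L$):** Take a random ranking with matrix $M$. Let $\mathcal E$ be the event that $i$ is above both $u$ and $v$. On $\mathcal E$, move $i$ to the top with probability $\lambda$, and call the resulting matrix $M(\lambda)$. Only pairs containing $i$ change, and

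$$
\mu_{ji}(\lambda)=\mu_{ji}-\lambda a_j,\qquad a_j=\mathbb P(j\text{ is above }i,\ \mathcal E).
$$

We have $a_u=a_v=0$ and $\mu_{ji}-b\le a_j\le\mu_{ji}$. By (4), $a_1>\Delta_i$. Thus $\mu_{1i}(\lambda)$ reaches $1/2$ at some $\lambda'<1$.

At $\lambda'$, the map $F_i$ lowers no term of the ladder under consideration, so $F_i(M(\lambda'))$ satisfies it. Let $\lambda^*\in(0,\lambda']$ be the first value at which $F_i(M(\lambda))$ satisfies this ladder, and put $M^i=F_i(M(\lambda^*))$.

For $\lambda<\lambda^*$, the matrix $M(\lambda)$ lies in $\mathcal M_{\mathrm R}$ and has winner 1. By Lemma 10, $F_i(M(\lambda))$ violates no other inequality. By continuity, $M^i$ satisfies the ladder with equality and satisfies all other inequalities. Fact 12 gives $M^i\in\mathcal A_i$.

**Second step (size of the change):** The matrix $M^i$ differs from $M$ only on $\{1,i\}$, $\{p,i\}$ and $\{q,i\}$, and $\mu^i_{1i}=1/2$. Together with (4), this gives all the requirements of type (b) except the divergence bound for $p$ and $q$. By symmetry it suffices to treat $p$.

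Let $W=(\mu_{pi}-\mu^i_{pi})+(\mu_{qi}-\mu^i_{qi})$, a sum of two nonnegative terms. Passing from $M$ to $M^i$ changes the left side of (1) by $W-\Delta_i$, from at least 3 to exactly 3. Therefore

$$
W\le\Delta_i,\qquad \mu_{pi}\le\tfrac12+W\le\mu_{1i}. \tag{5}
$$

Equality in (1) and $Z\ge1$ also give $3\ge\frac12+(1-\mu^i_{pi})+(1-\mu^i_{qi})+b+1$. Since $a_q\ge\mu_{qi}-b$, we obtain

$$
\mu_{pi}+a_q\ge\tfrac12+W. \tag{6}
$$

We claim that $\mu^i_{pi}\ge\mu_{pi}/(2\mu_{1i})$. If $\mu^i_{pi}=1/2$, this follows from (5). Otherwise $\mu_{pi}-\mu^i_{pi}=\lambda^*a_p$, and we may assume that $a_p>0$. We have $\lambda^*(a_p+a_q)\le W$ and $a_p\le\mu_{pi}$. With (5) and (6), these give

$$
\lambda^*a_p\le\frac{W a_p}{a_p+a_q}\le\frac{W\mu_{pi}}{\mu_{pi}+a_q}\le\frac{W\mu_{pi}}{1/2+W}\le\frac{\Delta_i\,\mu_{pi}}{1/2+\Delta_i}=\mu_{pi}-\frac{\mu_{pi}}{2\mu_{1i}} .
$$

This proves the claim. Finally, by (5) and Fact 11(c),

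$$
d(\mu_{pi},\mu^i_{pi})\le d\!\left(\mu_{pi},\frac{\mu_{pi}}{2\mu_{1i}}\right)\le d(\mu_{1i},1/2).
$$

So $M^i$ has type (b). ∎

## Appendix C. Facts

**Fact 11** (Bounds on the divergence).

*(a) For $0<y<1$, we have $2(x-y)^2\le d(x,y)\le(x-y)^2/(y(1-y))$.*

*(b) If $a>0$ and $y\ge x+a$, then $d(x,y)\ge a^2/\big(2(\min\{x,1-x\}+a)\big)$.*

*(c) For fixed $0<c\le1$, the function $x\mapsto d(x,cx)$ is nondecreasing.*

Part (a) consists of Pinsker's inequality and the $\chi^2$ bound. For (b), use $d(x,y)\ge\int_x^{x+a}\frac{s-x}{s(1-s)}\,\mathrm ds$ and $s(1-s)\le\min\{x,1-x\}+a$ on this interval. Part (c) is data processing, applied to the channel that turns a success into a failure with a fixed probability.

**Fact 12** (Small linear ordering polytopes; Dridi, 1980; Reinelt, 1993). *For $K\le5$, a preference matrix belongs to $\mathcal L$ if and only if it satisfies all triangle inequalities $\mu_{jk}+\mu_{kl}+\mu_{lj}\ge1$. For $K=6$, it belongs to $\mathcal L$ if and only if it satisfies the triangle inequalities and, under every labeling of the arms, the following:*

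- *the fence inequality $\sum_{a}\mu_{x_ay_a}+\sum_{a\ne b}\mu_{y_ax_b}\ge2$, where the arms are $x_1,x_2,x_3,y_1,y_2,y_3$;*
- *the ladder inequality (1);*
- *the inequality obtained from (1) by reversing every arc.*

For $K=6$ these are the 910 facets of the polytope: 30 bounds on the entries, 40 triangles, 120 fences, and 360 ladders of each orientation. The literature usually writes them as upper bounds, using $\mu_{jk}=1-\mu_{kj}$. Fact 12 is needed only for Theorem 3(i).
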